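# A short proof of the factorization criterion for acyclic directed mixed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson showed that a distribution is Markov with respect to an acyclic directed mixed graph exactly when each of its ancestral margins is a product of conditional densities of heads given tails. We prove this by an induction with two short cases. The proof uses no ordering of vertices or heads, no local Markov property and no positivity assumption.

## 1 Introduction

An acyclic directed mixed graph (ADMG) has directed ($\to$) and bi-directed ($\leftrightarrow$) edges and no directed cycle. These graphs describe the conditional independences that survive when some variables of a DAG model are hidden. Their global and local Markov properties were studied in [6], and an equivalent factorization was given by Richardson [7, Theorem 4].

The argument in [7] enlarges an ancestral set one vertex at a time, and each step may rearrange the factors. To control this, it introduces sets with ancestrally closed districts, assigns a depth to every vertex, bounds the change in depth, and finds an ordering compatible with the old and the new depths. The factors are then broken into univariate conditionals and reassembled. The converse rests on the equivalence of the local and global Markov properties in [6]. Evans and Richardson [2, Theorem 4.12] describe this argument as a sketch and supply a full proof, the only one known to us. It builds on a theory of partitions induced by partial orders on heads, and it too uses ancestrally closed districts.

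Here we give a proof in which no factor is ever taken apart. The idea can be seen in the following graph, which is Figure 2 of [7]:

$$\mathcal G_1:\qquad 1\to 3,\qquad 2\to 4,\qquad 1\leftrightarrow 4,\qquad 2\leftrightarrow 3.$$

Its factorization is $p_{1234}=p_{23|1}\,p_{14|2}$, where subscripts indicate marginal and conditional densities. Each factor conditions on a variable generated by the other, so neither can be removed first. However, the childless vertices $3$ and $4$ are independent given $\{1,2\}$, and $1$ and $2$ are independent. Ignoring zeros for the moment,

$$p_{1234}=\frac{p_{123}\,p_{124}}{p_{12}}=\frac{(p_{23|1}\,p_1)(p_{14|2}\,p_2)}{p_1\,p_2}=p_{23|1}\,p_{14|2}.$$

For a general ancestral set there are just two possibilities. If its childless vertices all lie in one district, they form the head of a factor, which can be removed whole. If two of them lie in different districts, the calculation above applies.

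Several ingredients come from earlier work. Lemma 4 is the augmentation criterion of [6], which we reprove, and our use of it in the converse follows the moralization argument for DAGs in [5]. Lemma 2(i) has a counterpart in [2, Proposition 3.6]. The two independences used for $\mathcal G_1$ also appear, in additive notation, in an example of [3].

There are other factorizations for ADMGs. The district factorization of [9] also characterizes the model [8], but its factors are in general not conditional densities of the distribution. A different criterion for positive densities is given in [1]. We use neither. The only facts we assume are the elementary properties of densities listed in §2.1.

Notation is fixed in §2. In §3 we state the theorem and record two lemmas about its right-hand side. The proof is in §4.

## 2 Definitions and Notation

Let $\mathcal G$ be an ADMG on a finite vertex set $V$. Two vertices may be joined by both a directed and a bi-directed edge. For $W\subseteq V$ we write $\mathcal G_W$ for the induced subgraph, and $\mathrm{pa}(W)$ and $\mathrm{an}(W)$ for the sets of parents and ancestors in $\mathcal G$ of members of $W$. Every vertex counts as its own ancestor and descendant. A set $A$ is *ancestral* if $\mathrm{an}(A)=A$.

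### 2.1 The global Markov property

A *walk* is a sequence of consecutive edges, traversed without regard to their direction. A single vertex also counts as a walk. A *path* is a walk that repeats no vertex. An interior occurrence of a vertex on a walk is a *collider* if both adjacent edges have an arrowhead there, and a *non-collider* otherwise.

A path is *m-connecting given $Z$* if its colliders all lie in $\mathrm{an}(Z)$ and none of its non-colliders lies in $Z$. For disjoint $I,J,Z$, the sets $I$ and $J$ are *m-separated given $Z$* if no such path joins them. A distribution $P$ of $(X_v)_{v\in V}$ obeys the *global Markov property* if $X_I\perp\!\!\!\perp X_J\mid X_Z$ whenever this holds. We abbreviate the independence to $I\perp\!\!\!\perp J\mid Z$.

Throughout, $P$ has a density with respect to a product $\mu$ of $\sigma$-finite measures, and statements about densities hold $\mu$-almost everywhere. Write $p_W$ for a finite-valued marginal density of $X_W$, with $p_\emptyset=1$. Put $p_{H|T}=p_{H\cup T}/p_T$, read as $0$ where $p_T=0$. Since $p_U$ is obtained by integrating $p_W$ when $U\subseteq W$,

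$$p_W>0\ \Longrightarrow\ p_U>0\qquad (U\subseteq W).\tag{1}$$

We use two standard characterizations of independence [4, §3.1]. The relation $I\perp\!\!\!\perp J\mid Z$ is equivalent to $p_{I\cup J\cup Z}=p_{I|Z}\,p_{J\cup Z}$. It is also equivalent to $p_{I\cup J\cup Z}$ being a function of $x_{I\cup Z}$ times a function of $x_{J\cup Z}$.

### 2.2 Barren subsets

Let $\mathrm{barren}(W)$ be the set of vertices of $W$ that have no descendant in $W$ other than themselves, descendants being taken in $\mathcal G$. By acyclicity, every vertex of $W$ has a descendant in $\mathrm{barren}(W)$, and $\mathrm{barren}(\mathrm{an}(W))=\mathrm{barren}(W)$. If $A$ is ancestral, then removing any subset of $\mathrm{barren}(A)$ leaves an ancestral set.

### 2.3 Districts and families

The *districts* of $W$ are the connected components of $\mathcal G_W$ after its directed edges are deleted. The *families* of an ancestral set $A$ are the sets

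$$\mathrm{fa}(D)=D\cup\mathrm{pa}(D)\subseteq A,\qquad D\text{ a district of }A.$$

## 3 Factorization

The result to be proved is the following. The partition $[A]$ and the tails are defined in the next two subsections.

**Theorem 1** (Richardson [7]). *The distribution $P$ obeys the global Markov property for $\mathcal G$ if and only if every ancestral set $A$ satisfies*

$$p_A=\prod_{H\in[A]}p_{H|\mathrm{tail}(H)}.\tag{2}$$

Where some tail has density zero, both sides of (2) vanish, by (1). Our convention therefore amounts to requiring (2) wherever its conditional densities are defined.

### 3.1 Heads and tails

A non-empty set $H$ is a *head* if $H=\mathrm{barren}(H)$ and $H$ lies in a single district $D_H$ of $\mathrm{an}(H)$. Its *tail* is $(D_H\setminus H)\cup\mathrm{pa}(D_H)$. No vertex of $H$ has a child in $\mathrm{an}(H)$, so

$$\mathrm{tail}(H)=\mathrm{fa}(D_H)\setminus H.$$

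If $D$ is a district of any set, then $H=\mathrm{barren}(D)$ is a head and $D\subseteq D_H$. This is because $D$ is connected by bi-directed edges and $H\subseteq D\subseteq\mathrm{an}(H)$.

### 3.2 The partition $[W]$

For $W\subseteq V$ let

$$\Phi(W)=\{\mathrm{barren}(D): D\text{ a district of }W\},\qquad \psi(W)=W\setminus\bigcup_{H\in\Phi(W)}H.$$

Set $[\emptyset]=\emptyset$ and $[W]=\Phi(W)\cup[\psi(W)]$. Each step removes disjoint non-empty heads, so $[W]$ is a partition of $W$ into heads. Since $\mathrm{barren}(\mathrm{an}(D))=\mathrm{barren}(D)$, this is the partition of [7, §3.2]. The definition was amended in [2] for the purpose of parametrization, but the two versions agree on ancestral sets [2, Remark 4.15] and so give the same theorem.

For every $W\subseteq V$, ancestral or not, define

$$F_W=\prod_{H\in[W]}p_{H|\mathrm{tail}(H)}.$$

The factor belonging to a head does not depend on $W$. Equation (2) now reads $p_A=F_A$.

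### 3.3 Example

Form $\mathcal G_2$ from $\mathcal G_1$ by adding a vertex $5$ and the edges $3\leftrightarrow5\leftrightarrow4$. Then

$$\begin{aligned}
{[\{1,2,3,4\}]}&=\{\{2,3\},\{1,4\}\}, & F_{1234}&=p_{23|1}\,p_{14|2},\\
{[\{1,2,3,4,5\}]}&=\{\{3,4,5\},\{1\},\{2\}\}, & F_{12345}&=p_{345|12}\,p_1\,p_2.
\end{aligned}$$

The two sets differ by one vertex, yet their factorizations have no term in common. Our induction never compares them. It passes from $\{1,2,3,4,5\}$ directly to $\{1,2\}$, and it treats $\{1,2,3,4\}$ as in §1.

### 3.4 Properties of $F_W$

Neither lemma in this subsection assumes a Markov property.

**Lemma 2.**

(i) *If $U$ and $W$ are disjoint and no bi-directed edge joins them, then $F_{U\cup W}=F_UF_W$.*

(ii) *If $D$ is a district of some set and $H=\mathrm{barren}(D)$, then $F_D=p_{H|\mathrm{tail}(H)}\,F_{D\setminus H}$.*

*Proof:* (i) The districts of $U\cup W$ are those of $U$ together with those of $W$. Hence $\Phi(U\cup W)=\Phi(U)\cup\Phi(W)$ and $\psi(U\cup W)=\psi(U)\cup\psi(W)$. No bi-directed edge joins $\psi(U)$ to $\psi(W)$, so induction on $|U\cup W|$ gives $[U\cup W]=[U]\cup[W]$.

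(ii) Here $\Phi(D)=\{H\}$ and $\psi(D)=D\setminus H$. □

**Lemma 3.** *Let $A$ be ancestral.*

(i) *Every head $H\subseteq A$ lies in a district $D$ of $A$, and $H\cup\mathrm{tail}(H)\subseteq\mathrm{fa}(D)$. Equality holds if $H=\mathrm{barren}(D)$.*

(ii) *If $W\subseteq A$, then $F_A=0$ wherever $F_W=0$.*

*Proof:* (i) Since $\mathrm{an}(H)\subseteq A$, the set $D_H$ lies in a district $D$ of $A$. Thus $H\cup\mathrm{tail}(H)=\mathrm{fa}(D_H)\subseteq\mathrm{fa}(D)$. If $H=\mathrm{barren}(D)$, then also $D\subseteq D_H$, by §3.1.

(ii) Suppose $F_A>0$. For each district $D$ of $A$, the head $\mathrm{barren}(D)$ contributes a factor to $F_A$ whose numerator is $p_{\mathrm{fa}(D)}$. Hence all these numerators are positive. By (i) and (1), $p_{H|\mathrm{tail}(H)}>0$ for every head $H\subseteq A$, and so $F_W>0$. □

## 4 Equivalence with the global Markov property

We first express m-separation in terms of families. One direction of Theorem 1 then follows at once, and the other is the induction described in §1.

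### 4.1 Separation in terms of families

A *split* of an ancestral set $A$ is a triple $(I,J,Z)$ of disjoint, possibly empty sets with union $A$, such that no family of $A$ meets both $I$ and $J$.

**Lemma 4.**

(i) *If $(I,J,Z)$ is a split of an ancestral set $A$, then $I$ and $J$ are m-separated given $Z$.*

(ii) *If $I$ and $J$ are m-separated given $Z$, then $A=\mathrm{an}(I\cup J\cup Z)$ has a split $(I',J',Z)$ with $I\subseteq I'$ and $J\subseteq J'$.*

*Proof:* (i) Suppose a path m-connects $I$ and $J$ given $Z$. Each of its vertices is an ancestor of an endpoint or of a collider, and so lies in $A$. The path therefore has a subpath from $I$ to $J$ whose interior vertices all lie in $Z$, and hence are colliders. The vertices at which this subpath has arrowheads are connected by bi-directed edges, so they lie in one district $D$ of $A$. Any remaining endpoint lies in $\mathrm{pa}(D)$. Thus $\mathrm{fa}(D)$ meets both $I$ and $J$, a contradiction.

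(ii) Call a walk in $\mathcal G_A$ *admissible* if none of its non-colliders is in $Z$. Let $I'\supseteq I$ be the set of vertices of $A\setminus Z$ reached from $I$ by admissible walks, and let $J'=A\setminus(I'\cup Z)$.

Any two vertices of a family $\mathrm{fa}(D)$ are joined by a walk without non-colliders: use bi-directed edges within $D$, with a directed edge into $D$ at either end if needed. Appending such a walk at a vertex outside $Z$ preserves admissibility. So a family that meets $I'$ lies in $I'\cup Z$, and $(I',J',Z)$ is a split.

It remains to show that no admissible walk joins $I$ to $J$. If one does, choose such a walk $\pi$ with the fewest colliders and, subject to that, the fewest edges.

*Every collider of $\pi$ is in $\mathrm{an}(Z)$.* Otherwise some collider $c$ has a directed path in $A\setminus Z$ to $I$ or to $J$, say to $J$ by symmetry. Substituting this path for the part of $\pi$ after $c$ gives an admissible walk with fewer colliders.

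*No vertex is repeated on $\pi$.* Otherwise delete the segment between two occurrences of a vertex $w$. If $w\in Z$, both occurrences were colliders and so is the merged one. The shorter walk is therefore admissible. Nor does it have more colliders: if the merged occurrence is a collider and neither original one was, then the deleted segment had the form $w\to\cdots\leftarrow w$ and contained a collider. This contradicts the choice of $\pi$.

Hence $\pi$ is an m-connecting path given $Z$, contrary to hypothesis. □

### 4.2 Proof of Theorem 1

*Proof:* Suppose first that (2) holds for all ancestral sets. Let $I$ and $J$ be m-separated given $Z$, and take $A$ and $(I',J',Z)$ from Lemma 4(ii). By Lemma 2(i), $p_A=\prod_D F_D$, where $D$ ranges over the districts of $A$. By Lemma 3(i), $F_D$ depends only on $x_{\mathrm{fa}(D)}$. Each family lies in $I'\cup Z$ or in $J'\cup Z$, so $I'\perp\!\!\!\perp J'\mid Z$, and therefore $I\perp\!\!\!\perp J\mid Z$.

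Now suppose that $P$ obeys the global Markov property. We prove $p_A=F_A$ for ancestral $A$ by induction on $|A|$. Both sides equal $1$ if $A=\emptyset$. Otherwise let $B=\mathrm{barren}(A)$. A vertex of $B$ has no child in $A$, so the only family of $A$ containing it is that of its own district.

*Case 1: $B$ lies in a single district $D$ of $A$.* Every vertex of $D$ has a descendant in $B$, so $B=\mathrm{barren}(D)$. Thus $B$ is a head, and its tail is $T=\mathrm{fa}(D)\setminus B$ by Lemma 3(i). The triple $(B,\,A\setminus\mathrm{fa}(D),\,T)$ is a split, so Lemma 4(i) gives $p_A=p_{B|T}\,p_{A\setminus B}$. By the induction hypothesis and Lemma 2,

$$p_A=p_{B|T}\,F_{A\setminus B}=p_{B|T}\,F_{D\setminus B}\,F_{A\setminus D}=F_D\,F_{A\setminus D}=F_A.$$

*Case 2: there are $u,v\in B$ in different districts of $A$.* Put $Z=A\setminus\{u,v\}$. The triple $(\{u\},\{v\},Z)$ is a split, so Lemma 4(i) gives

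$$p_A\,p_Z=p_{A\setminus\{u\}}\;p_{A\setminus\{v\}}.\tag{3}$$

Let $D$ be the district of $u$ in $A$, and let $R=A\setminus D$, so that $v\in R$. By Lemma 2(i),

$$F_A\,F_Z=F_D\,F_R\,F_{D\setminus\{u\}}\,F_{R\setminus\{v\}}=F_{A\setminus\{u\}}\;F_{A\setminus\{v\}}.\tag{4}$$

The induction hypothesis applies to the ancestral sets $A\setminus\{u\}$, $A\setminus\{v\}$ and $Z$. Comparing (3) with (4) therefore yields $p_A\,p_Z=F_A\,p_Z$, so $p_A=F_A$ where $p_Z>0$. Where $p_Z=F_Z=0$, we have $p_A=0$ by (1) and $F_A=0$ by Lemma 3(ii). □
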